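# VECTOR-VALUED MARKOV DECISION PROCESSES WITH A MONOTONE LOSS: A FIXED SCALAR REWARD IS MINIMAX AMONG MARKOV POLICIES

Claude

*Autonomous unpublished manuscript*

We study finite multichain vector-valued Markov decision processes with average reward, in which one Markov policy must serve all initial states. The rewards lie in a given full-dimensional polytope with a least element. For every bounded, lower semicontinuous, monotone loss, we determine the best guarantee of randomized Markov policies in the worst case over models and initial states. It is attained by maximizing one scalar reward that is chosen before the model is known. On the standard simplex this reward is a weighted sum, and the worst-case regret for a continuous nondecreasing utility is exactly twice its distance from the nondecreasing functions of nonnegatively weighted sums.

## 1. INTRODUCTION

We consider vector-valued Markov decision processes (VMDPs, for short) with average reward. For a scalar reward, one deterministic stationary policy is best for all initial states (Blackwell [1]). For a vector reward, Thomas [15] and Ghosh [8] treated the completely ergodic case, the latter with a utility function. In that case one randomized stationary policy realizes any attainable compromise from all initial states. Durinovic, Lee, Katehakis, and Filar [6] treated the multichain case for a given initial distribution. Wakuta [16] required a policy to be nondominated for all initial states. He showed that a stationary policy has this property exactly when it maximizes a positively weighted sum whose weights may depend on the initial state. A common weight need not exist.

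This freedom raises a question. *Which compromises between the criteria can one Markov policy guarantee at all initial states of a multichain model?* A fixed weighted sum is always available, but it may ignore a criterion completely. One would expect to do better by randomizing, by depending on time, and by adapting the weights to the state and to the model. Indeed, for any one initial state, Markov policies attain everything that is attainable (Derman and Strauch [5]).

We show that none of these devices helps in the worst case. We measure performance by any bounded, lower semicontinuous loss that is nonincreasing in the value obtained and nondecreasing in the set of attainable values. For rewards in a full-dimensional polytope with a least element, Theorem 4.1 gives the exact minimax loss of Markov policies. It is attained by a fixed scalar reward. On the standard simplex, the consequences include the following.

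- For a continuous nondecreasing utility, the minimax regret is twice its uniform distance from the nondecreasing functions of nonnegatively weighted sums. If the utility is also symmetric and concave, equal weights are minimax (Corollary 4.2).
- For every $\varepsilon>0$ there is an acyclic model in which every Markov policy is dictatorial at some initial state. There it gives at most $\varepsilon$ to all criteria but one, although every point of the simplex is attainable within $\varepsilon$ (Corollary 4.3).

Ogryczak, Perny, and Weng [13] and Siddique, Weng, and Zimmer [14] observed that the best policy for a nonlinear utility may depend on the initial state. In decision theory, Hammond [9] and Karni and Schmeidler [11] derived expected utility from exact consistency axioms on decision trees. Chambers and Echenique [2] derived approximate expected utility from an approximate independence axiom. These results do not say how well a Markov policy can approximate a nonlinear goal. We impose no axiom on the policy: it need not maximize anything, and its value need not be a function of the attainable set. Nor is the obstruction one of dynamic consistency. In absorbing models with $m$ criteria and rewards in $[0,1]^m$, a policy with $m$ memory states avoids dictatorship after every history (Theorem 5.1).

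The proof extracts a concave utility from an arbitrary stationary policy. It borrows two ideas from consumer theory: the recovery of preferences from demand by small price changes (Houthakker [10], Mas-Colell [12]), and Debreu's least concave utility [3].

## 2. DEFINITIONS AND PRELIMINARIES

For $x,y\in R^m$, we write $x\leqq y$ if $x_k\leqq y_k$ for all $k$. Monotonicity refers to this order. We denote by $e_k$ the unit vectors, by $\mathbf 1$ their sum, by $B$ the closed Euclidean unit ball, and by co the convex hull.

*Assumption 2.1:* $Q$ is a polytope with nonempty interior, and $0\in Q\subset R^m_+$.

This assumption holds throughout, and $Z$ denotes the set of vertices of $Q$. The main examples are the cube $[0,1]^m$ and the simplices
$$\Delta=\operatorname{co}\{0,e_1,\dots,e_m\},\qquad \Gamma=\{x\mid 1\geqq x_1\geqq\cdots\geqq x_m\geqq0\}.$$
Any finite set of rewards can be moved into $\Delta$ by a translation and a change of scale. The points of $\Gamma$ are the vectors of tail probabilities of distributions on $\{0,\dots,m\}$.

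A model $M$ consists of a finite state space $S$, finite action sets $A(i)$, a transition law $p(j|i,a)$, and rewards $r(i,a)\in Q$. Policies may randomize and remember the history. The value of a policy $\pi$ is
$$\phi_\pi(i)=\lim_{T\to\infty}\frac1T\sum_{t=1}^TE_\pi[r(X_t,Y_t)\mid X_1=i],\tag{2.1}$$
when the limit exists, where $X_t$ and $Y_t$ are the $t$th state and action. Let $V(i)$ be the set of all such values.

For a deterministic stationary policy $f$, we have $\phi_f(i)=\sum_jp^*_{ij}(f)r(j,f(j))$, where $(p^*_{ij}(f))$ is the stationary matrix of $f$. We use two known facts. First, $V(i)$ is the convex hull of these vectors $\phi_f(i)$ [16, Prop. 2.1]. Second, for any scalar reward, some deterministic stationary policy maximizes the average reward from all initial states [1,4].

A policy is *Markov* if the distribution of each action depends only on the time and the current state. Let $\Pi_M$ be the set of Markov policies for which (2.1) exists for all $i$. In the models that give our lower bounds the limit always exists, so admitting lower limits would not change the results.

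Let $\mathcal C$ be the space of nonempty compact convex subsets of $Q$. It is compact in the Hausdorff metric.

**DEFINITION 2.1:** *A loss is a bounded lower semicontinuous function $\ell:Q\times\mathcal C\to R$ such that $\ell(x,V)\leqq\ell(x',V')$ whenever $x'\leqq x$ and $V\subset V'$. We set*
$$\rho(\ell,M)=\inf_{\pi\in\Pi_M}\max_{i\in S}\ell(\phi_\pi(i),V(i)),\qquad \rho(\ell)=\sup_M\rho(\ell,M),\tag{2.2}$$
*and call $\rho(\ell)$ the minimax loss.*

Note that the policy in (2.2) is chosen with full knowledge of $M$ and $\ell$. One example of a loss is the regret
$$\ell_F(x,V)=\max_{y\in V}F(y)-F(x)\tag{2.3}$$
for a continuous nondecreasing utility $F$. Another is the indicator of the failure of a closed monotone requirement on $(x,V)$.

Let $\mathcal U$ be the set of continuous, concave, nondecreasing functions on $Q$. For $u\in\mathcal U$ and $x\in Q$, define
$$L_u(x)=\Big\{\sum_{z\in Z}q_zz\ \Big|\ q_z\geqq0,\ \sum_zq_z=1,\ \sum_zq_zu(z)\leqq u(x)\Big\}.\tag{2.4}$$
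This is a polytope, and it contains $x$ by concavity. For $u=\langle c,\cdot\rangle$ it equals
$$L_c(x)=\{y\in Q\mid\langle c,y\rangle\leqq\langle c,x\rangle\}.$$
We denote by MDP$(u)$ the scalar problem with reward $u(r(i,a))$, and write MDP$(c)$ in the linear case.

**PROPOSITION 2.1:** *Let $u\in\mathcal U$. If a deterministic stationary policy $f$ is optimal for* MDP$(u)$, *then $V(i)\subset L_u(\phi_f(i))$ for all $i\in S$.*

**PROOF:** Let $g$ be deterministic stationary. Write $r(j,g(j))=\sum_zq^j_zz$ with probability vectors $q^j$, and put $q=\sum_jp^*_{ij}(g)q^j$. Then $\phi_g(i)=\sum_zq_zz$. By the concavity of $u$ and the optimality of $f$,
$$\sum_zq_zu(z)\leqq\sum_jp^*_{ij}(g)u(r(j,g(j)))\leqq\sum_jp^*_{ij}(f)u(r(j,f(j)))\leqq u(\phi_f(i)).$$
Thus $\phi_g(i)\in L_u(\phi_f(i))$. Taking the convex hull over $g$ gives the result. ■

## 3. STATIONARY POLICIES IN A UNIVERSAL MODEL

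We construct disjoint finite sets of states $S_0,S_1,\dots$. Let $S_0=Z$, where each $z\in Z$ is absorbing, with one action and reward $z$. For each ordered pair $i,j\in S_d$, the set $S_{d+1}$ contains two states, both with reward $0$:

- a chance state $i\oplus j$, whose only action leads to $i$ and to $j$ with probability $\frac12$ each;
- a decision state $i\vee j$, whose first action leads to $i$ and whose second action leads to $j$.

Let $M_H$ be the model on $S_0\cup\dots\cup S_H$, and let $S_\infty=\bigcup_dS_d$. Apart from its absorbing states, $M_H$ is acyclic. The value sets do not depend on $H$, and
$$V(z)=\{z\},\quad V(i\oplus j)=\tfrac12V(i)+\tfrac12V(j),\quad V(i\vee j)=\operatorname{co}(V(i)\cup V(j)).\tag{3.1}$$

A randomized stationary policy on $S_\infty$ is a function $\lambda$ that assigns to each decision state the probability of its first action. Its values satisfy $\phi_\lambda(z)=z$ and
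$$\begin{aligned}\phi_\lambda(i\oplus j)&=\tfrac12\phi_\lambda(i)+\tfrac12\phi_\lambda(j),\\ \phi_\lambda(i\vee j)&=\lambda(i\vee j)\phi_\lambda(i)+(1-\lambda(i\vee j))\phi_\lambda(j).\end{aligned}\tag{3.2}$$
The state $i\oplus i$ has the same value and value set as $i$. By iteration, every state has such a *copy* on every higher level.

In this section we fix an arbitrary $\lambda$. Let $K$ be the closure in $Q\times\mathcal C$ of $\{(\phi_\lambda(i),V(i))\mid i\in S_\infty\}$. Then $K$ is compact.

**LEMMA 3.1:** *Let $(x,V),(x',V')\in K$.*

(i) *For every $\alpha\in[0,1]$, $(\alpha x+(1-\alpha)x',\ \alpha V+(1-\alpha)V')\in K$.*

(ii) *For some $\alpha\in[0,1]$, $(\alpha x+(1-\alpha)x',\ \operatorname{co}(V\cup V'))\in K$.*

*Moreover, $(y,\{y\})\in K$ for all $y\in Q$.*

**PROOF:** Approximate the two pairs by those of states $i_n$ and $j_n$. Taking copies, we may assume that $i_n$ and $j_n$ lie on the same level. The states $i_n\oplus j_n$ give (i) for $\alpha=\frac12$. As $V$ and $V'$ are convex, iteration gives (i) for dyadic $\alpha$, and closedness gives it for all $\alpha$.

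The states $i_n\vee j_n$ give (ii), along a subsequence on which $\lambda(i_n\vee j_n)$ converges. The last assertion follows from (i), since $(z,\{z\})\in K$ for $z\in Z$. ■

We now collect the values that are attainable where $\lambda$ obtains no more than $x$:
$$W(x)=\bigcup\{V\mid (x',V)\in K\text{ for some }x'\leqq x\},\qquad x\in Q.\tag{3.3}$$
Then $x\in W(x)$, and $W$ is nondecreasing under inclusion. By Lemma 3.1(i),
$$\alpha W(x)+(1-\alpha)W(y)\subset W(\alpha x+(1-\alpha)y),\qquad 0\leqq\alpha\leqq1.\tag{3.4}$$
For $V\in\mathcal C$, let $\sigma(V)$ be the average of $\max_{y\in V}\langle w,y\rangle$ over unit vectors $w$. The function $\sigma$ is continuous and strictly increasing under inclusion.

**LEMMA 3.2:**

(i) *For every $x\in Q$, there is an $x'\leqq x$ with $(x',W(x))\in K$. In particular, $W(x)\in\mathcal C$.*

(ii) *Every $C\in\mathcal C$ contains a point $z$ such that $W(x)\subset W(z)$ for all $x\in C$.*

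**PROOF:** Let $K(C)$ consist of the pairs $(x',V)\in K$ such that $x'\leqq x$ for some $x\in C$. This set is nonempty and compact. Choose $(\bar x,\bar V)\in K(C)$ maximizing $\sigma(\bar V)$.

Take any $(x',V)\in K(C)$. By Lemma 3.1(ii) and the convexity of $C$, the set $K(C)$ contains a pair whose second component is $\operatorname{co}(\bar V\cup V)$. Maximality forces $V\subset\bar V$. Hence, any $z\in C$ with $\bar x\leqq z$ satisfies (ii). Taking $C=\{x\}$ gives (i). ■

Define
$$h_w(x)=\max_{y\in W(x)}\langle w,y\rangle\quad(w\in R^m),\qquad U(x)=\sigma(W(x)).$$
These functions are nondecreasing, and they are concave by (3.4). They are nonnegative because $0\in W(0)\subset W(x)$.

They are also continuous. If $x_n\to x$, then by Lemma 3.2(i) and the compactness of $K$, every limit point of the sequence $W(x_n)$ in $\mathcal C$ is a subset of $W(x)$. This gives upper semicontinuity. A finite concave function on a polytope is always lower semicontinuous [7]. Thus $h_w,U\in\mathcal U$.

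Lemma 3.2(ii) and the strict monotonicity of $\sigma$ yield the following:
$$\text{if $z$ maximizes $U$ on $C\in\mathcal C$, then $W(x)\subset W(z)$ for all $x\in C$.}\tag{3.5}$$
The next lemma shows that the sets $W(x)$ are totally ordered.

**LEMMA 3.3:** *If $U(x)\leqq U(y)$, then $W(x)\subset W(y)$.*

**PROOF:** First, let $x$ and $y$ be interior points of $Q$ with $U(x)=U(y)=\gamma<\max U$. We show that $W(x)=W(y)$.

Put $C=\{z\in Q\mid U(z)\geqq\gamma\}$, and let $p$ be a supergradient of $U$ at $x$. We have $p\geqq0$ by monotonicity, and $p\neq0$ because $\gamma<\max U$. All coordinates of $x$ are positive, so $\langle p,x\rangle>0$. In particular,
$$U(0)\leqq U(x)-\langle p,x\rangle<U(x).\tag{3.6}$$
The point $x$ minimizes $\langle p,\cdot\rangle$ on $C$. Rescale $p$ so that this minimum is $1$. In the same way, choose $p'$ such that $y$ minimizes $\langle p',\cdot\rangle$ on $C$ with minimum $1$.

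Fix $n$, and put $p_k=(1-k/n)p+(k/n)p'$ for $k=0,\dots,n$. Let $z_k$ minimize $\langle p_k,\cdot\rangle$ on $C$, with $z_0=x$ and $z_n=y$. Set
$$b_k=\langle p_k,z_k\rangle\geqq1,\qquad C_k=\{z\in Q\mid\langle p_k,z\rangle\leqq b_k\}.$$
Suppose that some $z\in C_k$ had $U(z)>\gamma$. Then $\tau z\in C$ for some $\tau\in(0,1)$, and $\langle p_k,\tau z\rangle<b_k$, which is impossible. Therefore $z_k$ maximizes $U$ on $C_k$. By (3.5), it also maximizes every $h_w$ on $C_k$.

Let $\eta_k=\langle p_k,z_{k+1}-z_k\rangle\geqq0$. Since $b_k\geqq1$, the point $z_{k+1}/(1+\eta_k)$ belongs to $C_k$. Using concavity and $h_w(0)\geqq0$, we obtain
$$\frac{h_w(z_{k+1})}{1+\eta_k}\leqq h_w\Big(\frac{z_{k+1}}{1+\eta_k}\Big)\leqq h_w(z_k).\tag{3.7}$$
On the other hand, $\langle p_{k+1},z_{k+1}-z_k\rangle\leqq0$, so
$$\sum_{k=0}^{n-1}\eta_k\leqq\sum_{k=0}^{n-1}\langle p_k-p_{k+1},z_{k+1}-z_k\rangle=\frac1n\langle p-p',y-x\rangle.\tag{3.8}$$
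By (3.7) and (3.8), $h_w(y)\leqq h_w(x)\exp(\langle p-p',y-x\rangle/n)$. Letting $n\to\infty$ and exchanging $x$ and $y$, we get $h_w(x)=h_w(y)$ for all $w$. Hence $W(x)=W(y)$.

Next, let $x$ and $y$ be interior points with $U(x)<U(y)$. Inequality (3.6) applies to $x$, so $U(\tau y)=U(x)$ for some $\tau\in(0,1)$. The point $\tau y$ is interior, and therefore $W(x)=W(\tau y)\subset W(y)$. Since $U$ and all $h_w$ are continuous, this inclusion extends to all $x,y\in Q$ with $U(x)<U(y)$.

Finally, let $U(x)=U(y)$. If $y$ maximizes $U$, apply (3.5) with $C=Q$. Otherwise, let $x^*$ maximize $U$, and put $y_\tau=(1-\tau)y+\tau x^*$. For $0<\tau\leqq1$, concavity gives $U(y_\tau)>U(x)$, and so $h_w(x)\leqq h_w(y_\tau)$. Let $\tau\to0$. ■

The following is a form of Debreu's theorem [3]. We include a proof for the present setting.

**LEMMA 3.4:** *Suppose that $U$ is not constant. Then there is a $u\in\mathcal U$ with range $[0,1]$ such that every $h_w$ has the form $g_w\circ u$, where $g_w$ is concave and nondecreasing on $[0,1]$.*

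**PROOF:** Let $x^*$ maximize $U$. Let $\mathcal G$ be the set of continuous concave functions $G$ on $Q$ such that $G(0)=0$, $G(x^*)=1$, and
$$U(x)\leqq U(y)\quad\Longrightarrow\quad G(x)\leqq G(y).$$
All members of $\mathcal G$ take values in $[0,1]$, and one of them is a positive affine transform of $U$. Put $u=\inf_{G\in\mathcal G}G$. This function is concave and upper semicontinuous, hence continuous [7]. Thus $u\in\mathcal G\subset\mathcal U$, and $u(y)<1$ whenever $U(y)<U(x^*)$.

If $U(y)<U(x)$, then for small $\tau>0$,
$$u(x)\geqq u((1-\tau)y+\tau x^*)\geqq(1-\tau)u(y)+\tau>u(y).$$
Hence $u$ and $U$ order $Q$ in the same way. By Lemma 3.3, $h_w=g\circ u$ for a nondecreasing function $g$ on $[0,1]$. The range of $g$ is the interval $h_w(Q)$, so $g$ is continuous.

Suppose that $g$ is not concave. Then there are $a<b$ such that $g$ lies strictly below its chord throughout $(a,b)$. Monotonicity implies $g(a)<g(b)$. Define
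$$\kappa(s)=\begin{cases}a+(b-a)\dfrac{g(s)-g(a)}{g(b)-g(a)}&\text{if }a\leqq s\leqq b,\\[1mm] s&\text{otherwise,}\end{cases}$$
and put $G=\kappa\circ u$. The function $\kappa$ is continuous and nondecreasing, and it fixes $0$ and $1$. Also, $G\leqq u$, with strict inequality where $a<u<b$.

We claim that $G$ is concave. On any line segment in $Q$, the sets $\{u\geqq a\}$ and $\{u\geqq b\}$ are intervals. Their endpoints cut the segment into at most five pieces. On each piece, $G$ equals either $u$ or a positive affine transform of $h_w$, so it is concave there. At an interior cut point we have $G=u$, while $G\leqq u$ on both sides. The one-sided derivatives at that point therefore satisfy
$$G'_-\geqq u'_-\geqq u'_+\geqq G'_+.$$
This proves the claim. Thus $G\in\mathcal G$, which contradicts the definition of $u$. ■

**THEOREM 3.1:** *For every randomized stationary policy $\lambda$ on $S_\infty$, there is a $u\in\mathcal U$ with the following property. For every $x\in Q$, some $(x',V)\in K$ satisfies $x'\leqq x$ and $L_u(x)\subset V$.*

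**PROOF:** By Lemma 3.2(i), it suffices to find $u$ with $L_u(x)\subset W(x)$ for all $x$. If $U$ is constant, then all the sets $W(x)$ coincide by Lemma 3.3. Since $x\in W(x)$, they equal $Q$, and any $u$ will do.

Otherwise, take $u$ from Lemma 3.4. Let $y=\sum_zq_zz$ be as in (2.4). Since $z\in W(z)$, we have for every $w$
$$\langle w,y\rangle\leqq\sum_zq_zh_w(z)=\sum_zq_zg_w(u(z))\leqq g_w\Big(\sum_zq_zu(z)\Big)\leqq g_w(u(x))=h_w(x).$$
As $W(x)$ is compact and convex, $y\in W(x)$. ■

## 4. CHARACTERIZATION OF THE MINIMAX LOSS VIA SCALAR REWARDS

We return to Markov policies in finite models. For $i\in S_d$ and $H\geqq d$, let $i^H$ be the copy of $i$ in $S_H$.

**LEMMA 4.1:** *Let $H_n\to\infty$, and let $\pi_n$ be a Markov policy in $M_{H_n}$. Then there is a randomized stationary policy $\lambda$ on $S_\infty$ such that, along a subsequence, $\phi_{\pi_n}(i^{H_n})\to\phi_\lambda(i)$ for all $i\in S_\infty$.*

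**PROOF:** Starting in $S_{H_n}$, the process visits $S_d$, $1\leqq d\leqq H_n$, only at time $H_n-d+1$. For a decision state in $S_d$, let $\lambda_n$ be the probability with which $\pi_n$ takes the first action there at that time. Put $\lambda_n=0$ on higher levels. Then $\phi_{\pi_n}(i^{H_n})=\phi_{\lambda_n}(i)$ whenever the copy is defined.

There are countably many states, so a subsequence of $\lambda_n$ converges pointwise to some $\lambda$. By (3.2), each value is a polynomial in finitely many coordinates of the policy. The result follows. ■

**THEOREM 4.1:** *Under Assumption 2.1, every loss $\ell$ satisfies*
$$\rho(\ell)=\lim_{H\to\infty}\rho(\ell,M_H)=\min_{u\in\mathcal U}\ \sup_{x\in Q}\ \ell(x,L_u(x)).\tag{4.1}$$
*If $u$ attains the minimum, then in every model, every deterministic stationary policy that is optimal for* MDP$(u)$ *has loss at most $\rho(\ell)$ at all initial states.*

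**PROOF:** Put $J(u)=\sup_x\ell(x,L_u(x))$. By Proposition 2.1, a deterministic stationary policy that is optimal for MDP$(u)$ has loss at most $J(u)$ at every state. Hence $\rho(\ell)\leqq J(u)$ for all $u\in\mathcal U$.

Let $\rho_*=\liminf_H\rho(\ell,M_H)$. Choose $H_n\to\infty$ and Markov policies $\pi_n$ in $M_{H_n}$ whose maximal losses tend to $\rho_*$. Take $\lambda$ from Lemma 4.1. Lower semicontinuity gives $\ell(\phi_\lambda(i),V(i))\leqq\rho_*$ for all $i\in S_\infty$, and then $\ell\leqq\rho_*$ on $K$.

Let $u$ be given by Theorem 3.1. For each $x\in Q$ and the corresponding pair $(x',V)\in K$,
$$\ell(x,L_u(x))\leqq\ell(x',V)\leqq\rho_*.$$
Therefore
$$J(u)\leqq\rho_*\leqq\limsup_H\rho(\ell,M_H)\leqq\rho(\ell)\leqq\inf_{u'\in\mathcal U}J(u'),$$
and equality holds throughout. ■

The lower bound also has a form that involves no loss function.

**THEOREM 4.2:** *Let $\varepsilon>0$, and let $H$ be sufficiently large in terms of $Q$ and $\varepsilon$. For every Markov policy $\pi$ in $M_H$, there is a $u\in\mathcal U$ such that, for every $x\in Q$, some initial state $i$ satisfies*
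$$\phi_\pi(i)\leqq x+\varepsilon\mathbf 1\quad\text{and}\quad L_u(x)\subset V(i)+\varepsilon B.\tag{4.2}$$

**PROOF:** Otherwise, there are $H_n\to\infty$ and Markov policies $\pi_n$ for which no such $u$ exists. Take $\lambda$ from Lemma 4.1 and $u$ from Theorem 3.1.

By compactness, there is a finite set $I\subset S_\infty$ such that each pair in $K$ is within $\varepsilon/2$, in both components, of some $(\phi_\lambda(i),V(i))$ with $i\in I$. For large $n$ in the subsequence, $\|\phi_{\pi_n}(i^{H_n})-\phi_\lambda(i)\|\leqq\varepsilon/2$ for all $i\in I$. By Theorem 3.1, for each $x$ one of the states $i^{H_n}$ satisfies (4.2) for $\pi_n$. This is a contradiction. ■

Let $\Lambda=\{c\in R^m_+\mid\sum_kc_k=1\}$.

**COROLLARY 4.1:** *If $Q=\Delta$ or $Q=\Gamma$, then every loss satisfies*
$$\rho(\ell)=\min_{c\in\Lambda}\ \sup_{x\in Q}\ \ell(x,L_c(x)).\tag{4.3}$$
*In every model, this bound is met by a deterministic stationary policy that is nondominated for all initial states, that is, optimal in the sense of* [16].

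**PROOF:** Let $u$ attain the minimum in (4.1). Adding a constant, we may assume that $u(0)=0$. Let $\langle c,\cdot\rangle$ be the linear function that agrees with $u$ on $Z$. For $\Delta$, we have $c_k=u(e_k)$. For $\Gamma$, we have $c_k=u(e_1+\dots+e_k)-u(e_1+\dots+e_{k-1})$. In both cases $c\geqq0$.

Concavity gives $\langle c,x\rangle\leqq u(x)$, and hence $L_c(x)\subset L_u(x)$. If $c\neq0$, normalize it. If $c=0$, then $L_u(x)=Q$, and the inclusion holds for every member of $\Lambda$. This proves (4.3).

For $\delta>0$, a deterministic stationary policy that is optimal for MDP$(c+\delta\mathbf 1)$ is nondominated for all initial states. There are finitely many such policies, so one of them is optimal along a sequence $\delta\to0$. It is then optimal for MDP$(c)$. ■

Thus, on these simplices, a constant weight gives the same worst-case guarantee as all the state-dependent weights of [16] together.

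**COROLLARY 4.2:** *Let $Q=\Delta$ or $Q=\Gamma$, and let $F$ be continuous and nondecreasing on $Q$.*

(i) *With $g$ ranging over the nondecreasing functions on $[0,\infty)$,*
$$\begin{aligned}\rho(\ell_F)&=\min_{c\in\Lambda}\max\{F(y)-F(x)\mid x,y\in Q,\ \langle c,y\rangle\leqq\langle c,x\rangle\}\\&=2\min_{c\in\Lambda,\,g}\ \sup_{x\in Q}|F(x)-g(\langle c,x\rangle)|.\end{aligned}\tag{4.4}$$

(ii) *If $Q=\Delta$ and $F$ is also symmetric and concave, then equal weights attain the minimum, and*
$$\rho(\ell_F)=\max_{0\leqq\tau\leqq1}\{F(\tau\mathbf 1/m)-F(\tau e_1)\}.$$

**PROOF:** (i) The first equality is (4.3). Denote its inner maximum by $\rho_c$. If $|F-g(\langle c,\cdot\rangle)|\leqq\delta$ on $Q$, then $\rho_c\leqq2\delta$. Conversely, the function
$$g(s)=\max\{F(y)\mid y\in Q,\ \langle c,y\rangle\leqq s\}-\rho_c/2$$
is nondecreasing and satisfies $|F-g(\langle c,\cdot\rangle)|\leqq\rho_c/2$.

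(ii) Given $c$, choose $k$ with $c_k$ largest. The pairs $x=\tau e_k$, $y=\tau\mathbf 1/m$ give the lower bound. For equal weights, put $\tau=\sum_kx_k$, and let $\sum_ky_k\leqq\tau$. Symmetry, concavity, and monotonicity give $F(x)\geqq F(\tau e_1)$ and $F(y)\leqq F(\tau\mathbf 1/m)$. ■

Part (ii) covers the minimum, the geometric mean, and the generalized Gini functions used in [14].

**COROLLARY 4.3:** *Let $m\geqq2$ and $\varepsilon>0$, and let $H$ be sufficiently large. The following hold for every Markov policy $\pi$ in $M_H$.*

(i) *If $Q=\Delta$, there is an initial state $i$ such that $\Delta\subset V(i)+\varepsilon B$, but at most one coordinate of $\phi_\pi(i)$ exceeds $\varepsilon$.*

(ii) *Let $Q=[0,1]^m$, and regard $\mathbf 1-r$ as a vector of costs. There is an initial state at which some average cost of $\pi$ is at least $1-\varepsilon$, although another policy keeps all average costs at most $1/m+\varepsilon$.*

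**PROOF:** Take $u$ from Theorem 4.2. For (i), choose $k$ maximizing $u(e_k)$. Then $L_u(e_k)=\Delta$, and we apply (4.2) with $x=e_k$. For (ii), choose $k$ maximizing $u(\mathbf 1-e_k)$, and let $x=\mathbf 1-e_k$. The uniform distribution on the vertices $\mathbf 1-e_1,\dots,\mathbf 1-e_m$ shows that $(1-1/m)\mathbf 1\in L_u(x)$. ■

Minimizing the sum of the costs keeps the largest cost within a factor $m$ of its minimum at all initial states. By (ii), Markov policies cannot guarantee a smaller factor.

*Remark 4.1:*

(i) The least element of $Q$ is essential to these results. Suppose that the construction of Section 3 uses only the two absorbing states $e_1$ and $e_2$. At each decision state, level by level, choose the mixture whose value is closest to $(\frac12,\frac12)$. Its $k$th coordinate is at least the minimum of $\frac12$ and the $k$th coordinate of the better successor. By induction, each criterion receives at least half of its optimal value at every state.

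(ii) The value in (4.1) is unchanged for normalized discounted rewards, if the supremum in (2.2) also runs over discount factors $\beta\in(0,1)$. Proposition 2.1 holds with $(1-\beta)(I-\beta P(f))^{-1}$ in place of the stationary matrix, where $P(f)$ is the transition matrix. For the lower bound, discounting multiplies values and value sets on $S_H$ by $\beta^H$. The proof of Theorem 4.1 therefore applies with discount factors $\beta_H$ such that $\beta_H^H\to1$.

(iii) These are worst-case statements. In a particular model, Markov policies may do much better than any fixed scalar reward. The compactness argument gives no explicit bound on $H$.

## 5. POLICIES WITH MEMORY

Let the rewards lie in $[0,1]^m$. Let $v_k(i)$ be the optimal average reward of the $k$th criterion, and let $f_k$ be a deterministic stationary policy attaining it for all $i$. Drawing $k$ uniformly at the start and following $f_k$ gives each criterion at least $v_k(i)/m$. However, this guarantee may disappear once the draw has been made.

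One might therefore suspect that Corollary 4.3(i) only expresses the impossibility of remaining fair as the process evolves. We show that this is not so. Call a model *absorbing* if it has a set of absorbing states, each with one action, that is reached with probability one from every state under every policy. Every $M_H$ is absorbing.

**THEOREM 5.1:** *Every absorbing model with rewards in $[0,1]^m$ has a randomized policy with $m$ memory states and the following property. Conditionally on any history of positive probability, from any initial state and ending in a state $i$, the expected average reward of each criterion $k$ is at least*
$$\frac{v_k(i)^3}{12m+2}.$$

**PROOF:** The memory holds an index $l$, called the leader, which is initially arbitrary. At state $i$ with leader $l$, put
$$D(i)=m+\sum_kv_k(i),\qquad d_k=v_k(i)-\sum_jp(j|i,f_l(i))v_k(j),\qquad D'=D(i)-\sum_kd_k.$$
By optimality, $0\leqq d_k\leqq v_k(i)$ and $d_l=0$. Also, $m\leqq D'\leqq D(i)\leqq2m$.

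With probability $d_k/D(i)$, criterion $k$ becomes the leader, and the procedure is repeated at the same state without using a time period. With the remaining probability $D'/D(i)\geqq\frac12$, the action $f_l(i)$ is taken and the leader is kept. An action is thus chosen after finitely many steps almost surely. The steps form a Markov chain on the pairs $(i,l)$, and this chain is absorbed with probability one.

Fix $k$, let $\alpha=1/(12m+2)$, and define
$$b(i,l)=\begin{cases}m\,v_k(i)^2/D(i)&\text{if }l=k,\\ \alpha\,v_k(i)^3&\text{if }l\neq k.\end{cases}$$
We claim that $b$ is a submartingale along this chain. Write $v=v_k(i)$.

Suppose that $l=k$. Under the action $f_k(i)$, the next values of $v_k$ and $D$ have means $v$ and $D'$. By $b\geqq0$ and the Cauchy–Schwarz inequality, the expected next value of $b$ is at least
$$\frac{D'}{D(i)}\sum_jp(j|i,f_k(i))\frac{m\,v_k(j)^2}{D(j)}\geqq\frac{D'}{D(i)}\cdot\frac{mv^2}{D'}=b(i,k).$$

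Suppose that $l\neq k$. If $k$ becomes the leader, then $b$ increases by at least $(\frac12-\alpha)v^2$. If another criterion becomes the leader, then $b$ is unchanged. If the action is taken, Jensen's inequality shows that the expected next value of $b$ is at least $\alpha(v-d_k)^3\geqq\alpha v^3-3\alpha v^2d_k$. Hence, the expected change is at least
$$v^2d_k\Big(\frac{1/2-\alpha}{2m}-3\alpha\Big)=0.$$

This proves the claim. At an absorbing state, $b$ is at most $v_k$, which is the $k$th reward there. By bounded convergence, the expected average reward of criterion $k$ from $(i,l)$ is at least $b(i,l)\geqq\alpha v_k(i)^3$. This holds for every leader, and hence conditionally on any history ending in $i$. ■

At the state of Corollary 4.3(i), this policy gives every criterion at least $(1-\varepsilon)^3/(12m+2)$, independently of $H$.

## 6. A NUMERICAL EXAMPLE

We illustrate (4.4) with a risk criterion. A process yields an outcome of grade $0$, $1$, or $2$, which we encode by the rewards $(0,0)$, $(1,0)$, and $(1,1)$. Thus $Q=\Gamma$ with $m=2$, and $x_k$ is the long-run probability of a grade at least $k$. The mean of the worse half of the distribution, that is, the conditional value-at-risk at level $\frac12$, is
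$$F(x)=(2x_1-1)^++(2x_2-1)^+.$$
Let $c=(a,1-a)$, and let $\rho_c$ be the inner maximum in (4.4).

1. Take $x=(\frac12,\frac12)$ and $y=(\min\{1,1/(2a)\},0)$, with $1/0=\infty$. Then $\langle c,y\rangle\leqq\langle c,x\rangle$, so $\rho_c\geqq\min\{1,1/a-1\}$.

2. Take $x=(1,\frac12)$ and $y=\frac{1+a}{2}(1,1)$. Then $\rho_c\geqq2a-1$. Together with Step 1, this gives $\rho_c\geqq\sqrt2-1$ for all $a$.

3. Let $a=1/\sqrt2$, so that $1/a-1=2a-1=\sqrt2-1$. For $x\in\Gamma$, put $s=\langle c,x\rangle$ and $\xi_k=(2x_k-1)^+$. From $2s-1\leqq a\xi_1+(1-a)\xi_2$ and $\xi_1\leqq1$, we get
$$F(x)\geqq\mu(s):=\max\Big\{0,\ \frac{2s-1}{a},\ \frac{2(s-a)}{1-a}\Big\}.$$

4. We check that $F(y)\leqq\mu(s)+\sqrt2-1$ whenever $\langle c,y\rangle=s$. As $F$ is convex, it suffices to consider the three edges of $\Gamma$.
   - If $y_2=0$, then $F(y)=(2s/a-1)^+\leqq\mu(s)+1/a-1$.
   - If $y_1=1$, then $s\geqq a$ and $F(y)=\max\{1,2(s-a)/(1-a)\}\leqq\mu(s)+1/a-1$.
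   - If $y=(s,s)$, then $F(y)-\mu(s)=2(2s-1)^+-\mu(s)$. This is largest at $s=(1+a)/2$, where it equals $2a-1$.

Since $\mu$ is nondecreasing, Steps 3 and 4 give $\rho_c\leqq\sqrt2-1$ for $a=1/\sqrt2$. Hence
$$\rho(\ell_F)=\sqrt2-1.$$
In every model, maximizing the average of the scalar rewards $0$, $1/\sqrt2$, and $1$ for the three grades keeps the regret at most $\sqrt2-1$ at all initial states. No rule for choosing a Markov policy has a smaller worst-case regret.
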